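# Exponential Correlation Enhancement of Transition Strengths away from the Band Centre in the Two-Body Random Interaction Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factor $F$ by which eigenvector correlations enhance one-body transition strengths over the diagonal approximation is studied for $n$ fermions in $m$ orbitals at finite filling. The orbital energies are bounded, and the two-body matrix elements are Gaussian, of size $Jm^{-3/2}$. Strengths are summed over orbital pairs and over the levels below a given energy, with a bounded margin for the final level. It is proved that, for fixed $J>0$ and any fixed negative energy density in the spectrum, $F$ is exponentially large in $n$ with high probability. Earlier estimates were $2$ and order $\sqrt n$. The leading behaviour of $\ln F$ is found exactly at moderate distances from the band centre, and at any fixed temperature for weak interaction. An upper limit on $F$, valid for every Hamiltonian, is also derived. For degenerate orbitals it is reached, up to a power of $m$ and a bounded shift of the energy.

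## 1. Introduction

Weak perturbations in compound nuclei and complex atoms are analysed through mean-square matrix elements between chaotic eigenstates. The statistical theory of these quantities [2,3] treats the eigenvector components as uncorrelated, so that only a sum $S_d$ of positive terms survives. It is therefore important to know how much this diagonal approximation can lose.

Flambaum, Gribakin and Izrailev [1] found that in the Two-Body Random Interaction Model (TBRIM) the discarded sum $S_c$ is comparable with $S_d$. They calculated it in the tails of the strength distribution. A sum rule and a Breit–Wigner profile then gave an enhancement $(S_d+S_c)/S_d$ near the maximum which approaches $2$ for many particles (see also [4]).

Kota and Sahu [5] described the same effect through the bivariate Gaussian strength density of statistical spectroscopy [6]. Their enhancement is $(1-\zeta)^{-1/2}$, where the correlation coefficient obeys $1-\zeta\simeq2/n$ in the dilute limit. An extension to weaker interaction was proposed in [7]. These calculations are heuristic, and they treat the density of basis states as constant within an eigenstate.

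Rigorous results are available for the related Sachdev–Ye–Kitaev model. They include eigenvector delocalization [8,9], bounds on imaginary-time evolution [10] and a variational bound on the ground-state energy [11]. They do not concern $S_c/S_d$, but we borrow a tool from each, as indicated below.

In this paper we prove that the enhancement is not bounded by any power of $n$. The physical reason is the following. Below the band centre, a compound state is built mainly from basis states of higher energy, because these are much more numerous. The diagonal approximation forgets the phases that lower its energy, and sends the transition to correspondingly high final states. A one-body operator, however, transfers only a bounded energy. The exact strength thus lies in a remote tail of the diagonal one.

Section 2 defines the enhancement factor, derives its upper limit and states the results. Sections 3 and 4 control the tails of the strength functions of all basis states. The exponent is calculated in Sec. 5, and the lower bound is carried down to the ground state in Sec. 6. Degenerate orbitals are treated in Sec. 7.

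## 2. The enhancement factor and its upper limit

Put $N=\binom mn$, $\nu=n/m$ and $H=H_0+V$, where

$$H_0=\sum_\alpha\epsilon_\alpha a_\alpha^\dagger a_\alpha,\qquad V=\frac{J}{\sqrt{8m^3}}\sum_{\alpha\beta\gamma\delta}g_{\alpha\beta\gamma\delta}\,\bigl(a_\alpha^\dagger a_\beta^\dagger a_\delta a_\gamma+{\rm h.c.}\bigr).\tag{1}$$

The $g_{\alpha\beta\gamma\delta}$ are independent standard Gaussian variables. In the two-particle space, $V$ is a GOE matrix with off-diagonal variance $J^2/m^3$. We assume throughout that, for a fixed $c_0>0$,

$$c_0\le\nu\le1-c_0,\quad \sum_\alpha\epsilon_\alpha=0,\quad|\epsilon_\alpha|\le1,\quad0<J\le1,\quad J^2+\frac1m\sum_\alpha\epsilon_\alpha^2\ge c_0 .\tag{2}$$

The parameters may depend on $m$. For the nearly equidistant orbitals of [1], with any nonzero interaction, the last four conditions only fix the origin and unit of energy. The letters $c,C$ denote positive constants depending only on $c_0$, unless stated otherwise, and $m$ is sufficiently large.

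A basis state $i$ is identified with its vector of occupation numbers and has unperturbed energy $E_i$. We write $i\sim k$ if two basis states differ by the position of one particle. Each state has $K_1=n(m-n)$ such neighbours. Let $C_i^{(n_1)}$ be the real components of the eigenstate $|n_1\rangle$ of energy $E^{(n_1)}$. Summing the exact and diagonal strengths of [1] over orbital pairs gives

$$M^2(n_1,n_2)=\frac1{K_1}\sum_{\alpha\ne\beta}|\langle n_1|a_\alpha^\dagger a_\beta|n_2\rangle|^2,\qquad S_d(n_1,n_2)=\frac1{K_1}\sum_{i\sim k}|C_i^{(n_1)}|^2|C_k^{(n_2)}|^2 .$$

Both sums run over ordered pairs, and both quantities add up to one when summed over $n_2$. In Sec. 3 we find a constant $L=L(c_0)$ such that, with high probability,

$$\sum_{n_2:\ |E^{(n_2)}-E^{(n_1)}|\le L}M^2(n_1,n_2)\ge\frac12\qquad\text{for every }n_1.\tag{3}$$

Let $\Sigma(E)$ and $D(E)$ be the sums of $M^2$ and $S_d$, respectively, over $E^{(n_1)}\le E$ and $E^{(n_2)}\le E+L$. The enhancement factor is

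$$F(E)=\Sigma(E)/D(E).$$

It is the average of $1+S_c/S_d$ with weight $S_d$. We consider $E_{\min}\le E\le0$, where $E_{\min}$ is the ground-state energy. The upper half of the spectrum is treated by replacing $H$ with $-H$.

Let $P_E$ project onto the levels not exceeding $E$. Denote their number by $\mathcal N(E)$, and put $x_i(E)=\langle i|P_E|i\rangle$. Then

$$\mathcal N(E)=\sum_ix_i(E),\qquad D(E)=\frac1{K_1}\sum_{i\sim k}x_i(E)\,x_k(E+L).\tag{4}$$

The sum rules and (3) give $\mathcal N/2\le\Sigma\le\mathcal N$ and $D\le\mathcal N$. In particular, $F\ge1/2$.

The upper limit does not depend on the model. Let $\rho=a_\alpha^\dagger a_\beta$, and expand ${\rm Tr}\,(\rho^\dagger P_E\rho P_{E+L})$ over the states $|k\rangle$. If $\rho|k\rangle=\pm|i\rangle$, the corresponding term is at most $\|P_E|i\rangle\|\,\|P_{E+L}|k\rangle\|$. All other terms vanish. Hence, by the Cauchy–Schwarz inequality,

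$$\Sigma\le\frac1{K_1}\sum_{i\sim k}\sqrt{x_i(E)\,x_k(E+L)}\le\sqrt{ND},\qquad\text{so that}\qquad F\le N/\Sigma\tag{5}$$

for every Hamiltonian. Our main result is a bound in the opposite direction.

**Theorem 1.** *Assume (2). With probability at least $1-e^{-m}$, for all $E_{\min}\le E\le0$,*

$$m^{-C}\exp\left(c\,\frac{J^2E^2}{m}\right)\le F(E)\le\frac{2N}{\mathcal N(E)}.\tag{6}$$

*If $|E|\le cm$ and $J^2E^2/m\ge C\ln m$, then also $\ln F(E)\le CJ^2E^2/m$.*

The proof also shows that $E_{\min}\le-cm$ when $J^2m\ge C\ln m$. Thus, for fixed $J$ and $\varepsilon>0$, the factor $F$ is exponentially large throughout $E_{\min}\le E\le-\varepsilon m$, and this range is nonempty for small $\varepsilon$.

The effect is present in individual states. Since $D\le\mathcal N/F$, Markov's inequality shows that all but a fraction $F^{-1/2}$ of the states $n_1$ below $E$ satisfy

$$\sum_{n_2:\ |E^{(n_2)}-E^{(n_1)}|\le L}S_d(n_1,n_2)\le F^{-1/2}.$$

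By (3), the same final levels carry at least half of the exact strength.

To give the exponent, define

$$\sigma_0^2=\nu(1-\nu)\sum_\alpha\epsilon_\alpha^2,\qquad\Gamma^2=\tfrac14J^2\nu^2(1-\nu)^2m .$$

To leading order, $\sigma_0$ is the width of the unperturbed level density and $\Gamma$ is the r.m.s. spreading width of [1]. At inverse temperature $b$, let $f_\alpha=(1+e^{b\epsilon_\alpha-\mu})^{-1}$, with $\mu$ fixed by $\sum f_\alpha=n$. For any occupation numbers $f$ and any function $\varphi$, write

$$Q(f,\varphi)=\frac{J^2}{4m^3}\sum_{\alpha\beta\gamma\delta}f_\alpha f_\beta(1-f_\gamma)(1-f_\delta)\,\varphi(\Delta),\qquad\Delta=\epsilon_\gamma+\epsilon_\delta-\epsilon_\alpha-\epsilon_\beta .$$

With the Fermi–Dirac numbers at $b$, put

$$\Lambda(b)=Q\left(f,\ \frac{(1-e^{-b\Delta/2})^2}{\Delta^2}\right).\tag{7}$$

Values at $\Delta=0$ are defined by continuity.

**Theorem 2.** *Assume (2) and let $m\to\infty$. Each of the following holds with probability at least $1-e^{-m}$.*

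*(a) If $E<0$, $|E|/m\to0$ and $J^2E^2/(m\ln m)\to\infty$, then*

$$\ln\frac N{\mathcal N(E)}=(1+o(1))\frac{E^2}{2(\sigma_0^2+\Gamma^2)},\qquad \ln F(E)=(1+o(1))\,\frac{\Gamma^2}{\Gamma^2+2\sigma_0^2}\,\ln\frac N{\mathcal N(E)} .\tag{8}$$

*(b) Fix a temperature $T>0$ and let $E=\sum\epsilon_\alpha f_\alpha$ at $b=1/T$. If $J\to0$ and $J^2m/\ln m\to\infty$, then $\ln F(E)=(1+o(1))\Lambda(1/T)$.*

In (8), the enhancement is a definite power of its upper limit. If the orbital spacing and the size of the two-body matrix elements are kept fixed as $m$ grows, then $\sigma_0/\Gamma\to0$ and this power tends to one. For degenerate orbitals we have a result at all energies.

**Theorem 3.** *Assume (2), with all $\epsilon_\alpha=0$. With probability at least $1-3/m$, for all $E_{\min}\le E\le0$,*

$$\frac{N}{8m^4\,\mathcal N(E+L)}\le F(E)\le\frac{2N}{\mathcal N(E)}.$$

## 3. Commutators of the random interaction

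For an operator $O$, write $O_s=e^{sH_0}Oe^{-sH_0}$. Given a basis state $i$, let $O^-$ be the part of $O$ that lowers the number of particles outside $i$. If $O$ conserves the particle number, then

$$O^-|i\rangle=0,\qquad\langle i|O=O_{ii}\langle i|+\langle i|O^- .\tag{9}$$

Put $A_\alpha=[H,a_\alpha]$ and $X=[H_0,V]$. Norms in this section refer to the whole Fock space. Constants in statements involving a fixed number $B$ may depend on $B$.

**Lemma 1.** *With probability at least $1-e^{-2m}$, the following bounds hold.*

*(a) $\|V\|\le CJm$, $\ \|\sum_\alpha(A_\alpha^\dagger A_\alpha+A_\alpha A_\alpha^\dagger)\|\le Cm$, and $\|[X,[X,H]]\|\le CJ^2m$.*

*(b) For every $i$ and all $|s|,|t|,|u|\le B$ with $|s|J\le c$, both $O=[V_t^-,V]_u$ and its lowering part satisfy*

$$\|e^{sH}Oe^{-sH}-O_s\|\le C|s|J^3m .$$

*Proof.* We drop all fermionic signs in a high trace moment and compare with commuting variables. This device is used for imaginary-time evolution in [10], and a similar comparison appears in [12].

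Take a tree with $k\ge1$ vertices of degree four and $2k+2$ leaves, with the edges at each vertex ordered. For a labelling $x$ of the edges by orbitals, let $g(x)$ be the product of the corresponding entries of $g$ over the $k$ vertices. A *tree term of order $k$* is an operator

$$\mathcal T=(Jm^{-3/2})^k\sum_x\lambda(x)\,g(x)\,w(x).$$

Here $|\lambda(x)|\le1$ is nonrandom. The word $w(x)$ is an ordered product of one creation or annihilation operator for each leaf, carrying the label of that leaf.

Let $\mathcal T_0$ be the number obtained by replacing $\lambda$ and $w$ by $1$. Every monomial in $g$ has a nonnegative mean, and every word has norm at most one. Therefore

$$\mathbb E\,{\rm Tr}\,(\mathcal T^\dagger\mathcal T)^r\le2^m\,\mathbb E\,\mathcal T_0^{2r}.$$

Let $\|g\|$ be the maximum of the four-linear form $g$ on unit vectors. Contract the tree starting from its leaves, each of which carries the vector $(1,\dots,1)$. This gives $|\mathcal T_0|\le(Jm^{-3/2}\|g\|)^km^{k+1}$.

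A net argument on the unit sphere and the Gaussian tail bound give $(\mathbb E\|g\|^p)^{1/p}\le C\sqrt m$ for $p\le4m$. For $k\le m$ and $r=\lceil m/k\rceil$, we conclude that

$$\bigl(\mathbb E\|\mathcal T\|^{2r}\bigr)^{1/2r}\le(CJ)^km.\tag{10}$$

Minkowski's inequality extends (10) to sums of norms of tree terms of the same order. By Markov's inequality, such a sum exceeds $e^{2k}$ times its bound with probability at most $e^{-4m}$.

The commutator of $V$, $V_s$ or $X$ with a single creation or annihilation operator consists of four terms. Each attaches a new vertex to the corresponding leaf. By the Leibniz rule, commutation turns a tree term of order $k$ into at most $4(2k+2)$ tree terms of order $k+1$, with bounded coefficients. Commutation with $H_0$ only changes the weights. Since $A_\alpha=-\epsilon_\alpha a_\alpha+[V,a_\alpha]$, part (a) follows from (10) with $k\le3$.

For (b), use the Dyson series

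$$e^{sH}Oe^{-sH}-O_s=\sum_{k\ge1}\int_{0<s_1<\dots<s_k<s}[V_{s_1},[\dots,[V_{s_k},O_s]]]\,ds_1\cdots ds_k ,$$

or its analogue for $s<0$. Let $W_k$ be the supremum of the norm of the integrand over all parameters in $[-B,B]$.

The integrand contains at most $C^{k+1}k!$ tree terms of order $k+2$. The parameters enter each weight through $k+3$ factors of the form $e^{s\omega(x)}$, with $|\omega|\le6$. Expand these factors in Taylor series. The supremum of each term is then bounded by a combination of norms of fixed tree terms, with nonnegative coefficients adding up to at most $e^{6B(k+3)}$. For $0\le k\le m-2$, it follows that

$$W_k\le C^{k+1}k!\,J^{k+2}m\tag{11}$$

except with probability $e^{-4m}$. In the same way, $\sup_{|s|\le B}\|V_s\|\le CJm$. We take a union bound over these $k$, over $i$ and over the two choices of $O$.

For $k>m-2$, inequality (11) follows from $W_k\le(CJm)^kW_0$ and $m^k\le(2e)^kk!$. The integration region has volume $|s|^k/k!$, so summing the series proves (b). $\square$

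We can now prove (3). Since $[H,a_\beta^\dagger a_\alpha]=a_\beta^\dagger A_\alpha-A_\beta^\dagger a_\alpha$, part (a) gives

$$\sum_{n_2}(E^{(n_2)}-E^{(n_1)})^2M^2(n_1,n_2)\le\frac2{K_1}\sum_{\alpha\beta}\Bigl(\|A_\alpha|n_1\rangle\|^2+\|A_\beta^\dagger a_\alpha|n_1\rangle\|^2\Bigr)\le C .$$

Chebyshev's inequality gives (3) for a suitable $L$. Together with (5), this proves the upper bound in (6).

We also need a uniform version of the observation in [1] that spreading widths fluctuate little.

**Lemma 2.** *With probability at least $1-e^{-2m}$, for every $i$ and every $\varphi\in C^1[-4,4]$,*

$$|V_{ii}|\le3J,\qquad\sum_{j\ne i}V_{ij}^2\,\varphi(E_j-E_i)=Q(i,\varphi)+O(J^2\|\varphi\|_{C^1}).$$

*Proof.* The variance of $V_{ii}$ is at most $J^2/m$, so the first claim follows from a union bound.

The squares of the one-particle elements in row $i$ add up to $(n-1)J^2m^{-3}$ times a $\chi^2$ variable with $K_1$ degrees of freedom. This sum is at most $CJ^2$, except with probability $e^{-cm^2}$.

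The two-particle elements in the row are independent, with variance $J^2m^{-3}$, and there are fewer than $m^4$ of them. The sum of their squares over $E_j-E_i\le y$ therefore differs from its mean by at most $J^2$, except with probability $e^{-cm^2}$. Take a union bound over $i$ and over the at most $m^4$ relevant values of $y$, and integrate against $\varphi'(y)$. Finally, terms of $Q$ with repeated indices contribute $O(J^2\|\varphi\|_\infty)$. $\square$

From now on we assume that the conclusions of both lemmas hold.

## 4. Tails of the strength functions

Let $\mu_i=\sum_{n_1}|C_i^{(n_1)}|^2\delta_{E^{(n_1)}}$ be the strength function of the basis state $i$. Its tails are governed by

$$z_i(\tau)=\int e^{-\tau E'}d\mu_i(E')=\langle i|e^{-\tau H}|i\rangle .$$

Define

$$\Phi(f,\tau)=Q\left(f,\ \frac{e^{-\tau\Delta}-1+\tau\Delta}{\Delta^2}\right).$$

The next lemma shows that second-order perturbation theory is accurate for $\ln z_i$, even when $\tau\|V\|$ is proportional to $m$.

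**Lemma 3.** *For every $i$ and all $0\le\tau\le B$ with $\tau J\le c$,*

$$\ln z_i(\tau)=-\tau E_i+\Phi(i,\tau)+O(\tau^3J^3m+1).\tag{12}$$

*Proof.* For $0\le s\le\tau$, put

$$\{O\}_s=\langle i|e^{-sH}Oe^{-(\tau-s)H}|i\rangle/z_i(\tau).$$

By (9), $-\partial_\tau\ln z_i=H_{ii}+\{V^-\}_0$ and $\{V^-_\tau\}_\tau=0$. Also, $\partial_s\{V_s^-\}_s=\{[V_s^-,V]\}_s$. Hence

$$\partial_\tau\ln z_i=-H_{ii}+\int_0^\tau\{[V_s^-,V]\}_s\,ds.\tag{13}$$

Fix $s$ and let $A=[V_s^-,V]_{-s}$, so that the integrand is $\{A_s\}_s$. Let $\phi$ be the unit vector proportional to $e^{-\tau H/2}|i\rangle$. For $0\le u\le\tau$, Lemma 1(b) gives

$$\{A_u\}_u=\langle\phi|e^{(\tau/2-u)H}A_u\,e^{-(\tau/2-u)H}|\phi\rangle=\langle\phi|A_{\tau/2}|\phi\rangle+O(\tau J^3m).$$

The leading term does not depend on $u$, and the same is true with $A^-$ in place of $A$. Using (9), we find, with errors $O(\tau J^3m)$,

$$\{A_s\}_s\simeq\{A\}_0=A_{ii}+\{A^-\}_0\simeq A_{ii}+\{A_\tau^-\}_\tau=A_{ii}.$$

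Moreover, $A_{ii}=\sum_{j\ne i}V_{ij}^2e^{-s(E_j-E_i)}$. Substitute this in (13), integrate over $\tau$, and apply Lemma 2. $\square$

## 5. Enhancement at high temperature or weak interaction

### The unperturbed gas

For $0\le b\le B$, let

$$Z(b)=\sum_ie^{-bE_i},\qquad p_i=e^{-bE_i}/Z(b),\qquad\mathcal E(b)=\sum_ip_iE_i .$$

The law $p$ is that of independent occupation numbers with means $f_\alpha$, conditioned on their sum being $n$. A sum of independent Bernoulli variables with integer mean has that mean as its mode [13]. The conditioning therefore increases probabilities by at most a factor $m+1$.

We also use the bounded-differences inequality [14]. If each of $m$ independent variables can change a function $h$ by at most $d$, then $\mathbb Ee^{t(h-\mathbb Eh)}\le e^{t^2md^2/8}$. For $h=E_i$, these facts give

$$\mathcal E(b)=\sum_\alpha\epsilon_\alpha f_\alpha+O(\sqrt{m\ln m}).\tag{14}$$

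For $h=\Phi(i,t)$ with $0\le t\le2b$, we have $d\le Cb^2J^2$, and the unconditioned mean is $\Phi(f,t)+O(b^2J^2)$. Consequently, for $q=1,2$,

$$\ln\sum_ip_ie^{q\Phi(i,t)}\le q\Phi(f,t)+Cb^4J^4m+C\ln m,\tag{15}$$

$$p\bigl\{|\Phi(i,t)-\Phi(f,t)|>Cb^2J^2\sqrt{m\ln m}\bigr\}\le m^{-5}.\tag{16}$$

The last fact we need is

$$p\{|E_i-\mathcal E|\le1\}\ge cm^{-3}.\tag{17}$$

To prove it, draw $i$ and $j$ independently from $p$. Since $|E_i|\le m$, Markov's inequality shows that $E_i\le\mathcal E+1$ and $E_j\ge\mathcal E-1$ hold together with probability at least $(2m+1)^{-2}$.

List the orbitals of $i\setminus j$ in random order, followed by those of $j\setminus i$ in random order. Given $i\cap j$ and $i\cup j$, this list is uniformly distributed, because $p_ip_j$ is then constant. Let $i_t$ consist of $i\cap j$ and the first half of the list after $t$ cyclic shifts. Each $i_t$ has law $p$.

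For $t=0,\dots,m$, this sequence starts at $i$ and visits $j$, and each step changes the energy by at most $2$. On the above event, one of its energies therefore lies in $[\mathcal E-1,\mathcal E+1]$. A union bound over $t$ gives (17).

### The number of levels and the diagonal sum

Write $D_1=\mathcal N$ and $D_2=D$. With $f$ taken at inverse temperature $b$, define for $q=1,2$

$$G_q(b,E)=\ln Z(b)+bE+q\,\Phi(f,b/q),\qquad U_q(b)=\mathcal E(b)-(\partial_\tau\Phi)(f,b/q).$$

Comparison with (7) shows that $G_1-G_2=\Lambda(b)$.

**Lemma 4.** *For every $B,\eta>0$ there is $c_1>0$ with the following property. Suppose that $0<b\le B$, $bJ\le c_1$ and $Y\equiv b^2J^2m\ge c_1^{-1}\ln m$. Then*

$$\ln D_q(E)\le G_q(b,E)+\eta Y\quad\text{for all }E,$$

$$\ln D_q(E)\ge G_q(b,E)-\eta Y\quad\text{for }E=U_q(b).$$

*Proof.* We use Lemma 3 with $2B$ in place of $B$, and put $\tau=b/q$. By (4), $D_q(E)\le\sum_ix_i(E+L)^q$. Also, $x_i(E+L)\le e^{\tau(E+L)}z_i(\tau)$. Equations (12) and (15) give the upper bound with an error $C(bJY+\ln m)\le Cc_1Y$.

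For the lower bound we use Cramér's exponential tilting. Fix a small $\theta>0$, and put

$$t_l=(1+l\theta)\tau\quad(l=0,1,2),\qquad\Psi(t)=-t\mathcal E(b)+\Phi(f,t).$$

Then $E=-\Psi'(t_0)$, and $cJ^2m\le\Psi''\le CJ^2m$ on $[0,2b]$.

Call $i$ good if $|E_i-\mathcal E|\le1$ and $i$ lies outside the exceptional sets in (16) for $t_0,t_1,t_2$. By (16) and (17), there are at least $cm^{-3}Z(b)e^{b\mathcal E}$ good states. If $c_1$ is small enough in terms of $\theta$, Lemma 3 gives

$$|\ln z_i(t_l)-\Psi(t_l)|\le\theta^3Y\qquad(l=0,1,2)$$

for every good state and every neighbour of a good state.

For such a state, consider the probability measure $d\pi=e^{-t_1E'}d\mu_i(E')/z_i(t_1)$, and put $E_*=-\Psi'(t_2)$. Then

$$\pi\{E'>E\}\le e^{-\theta\tau E}\,\frac{z_i(t_0)}{z_i(t_1)},\qquad\pi\{E'<E_*\}\le e^{\theta\tau E_*}\,\frac{z_i(t_2)}{z_i(t_1)}.$$

By the lower bound on $\Psi''$, both expressions are at most $\exp(-c\theta^2Y+2\theta^3Y)\le1/4$. Hence

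$$x_i(E)\ge\tfrac12e^{t_1E_*}z_i(t_1)\ge\exp\bigl(\tau E+\Psi(\tau)-C\theta Y\bigr).$$

In the last step we used $t_1(E-E_*)\le C\theta Y$, and the fact that $tE+\Psi(t)$ is minimal at $t=\tau$. Keeping only good states $i$ in (4), we obtain

$$\ln D_q\ge\ln Z+b\mathcal E+q\bigl(\tau E+\Psi(\tau)\bigr)-C\theta Y-C\ln m=G_q-C\theta Y-C\ln m .$$

It remains to choose first $\theta$ and then $c_1$ sufficiently small. $\square$

Suppose that $b_1$ and $b_2$ satisfy the hypotheses of Lemma 4, and that $U_1(b_1)=U_2(b_2)=E$. Apply the lower bound for $D_1$ and the upper bound for $D_2$ at $b_1$, and the other two bounds at $b_2$. Since $\mathcal N/2\le\Sigma\le\mathcal N$, we obtain

$$\Lambda(b_1)-2\eta\,b_1^2J^2m-\ln2\ \le\ \ln F(E)\ \le\ \Lambda(b_2)+2\eta\,b_2^2J^2m.\tag{18}$$

The lower bound for $D_1$ also shows that $E\ge E_{\min}$.

### Evaluation of the exponent

We have $f_\alpha=\nu e^{O(b)}$ and $1-f_\alpha=(1-\nu)e^{O(b)}$. Therefore

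$$\frac d{db}\sum_\alpha\epsilon_\alpha f_\alpha=-\min_y\sum_\alpha f_\alpha(1-f_\alpha)(\epsilon_\alpha-y)^2=-\sigma_0^2e^{O(b)}.\tag{19}$$

Put $s_q^2=\sigma_0^2+\Gamma^2/q$. By (2), this lies between $cm$ and $Cm$. Equations (14) and (19), together with $(\ln Z)'=-\mathcal E$, give

$$U_q(b)=-b\,s_q^2e^{O(b)}+O(\sqrt{m\ln m}),\qquad\Lambda(b)=\tfrac14b^2\Gamma^2e^{O(b)},\tag{20}$$

$$G_q(b,E)=\ln N+bE+\tfrac12b^2s_q^2e^{O(b)}+O(b\sqrt{m\ln m}).\tag{21}$$

*Proof of Theorem 1 near the band centre.* Take $B=1$, and fix $\eta$ so that $\Lambda(b)\ge4\eta b^2J^2m$ on $[0,1]$. Suppose that $|E|\le e_0m$ and $J^2E^2/m\ge C_1\ln m$, where $e_0$ is a small constant and $C_1$ is a large one.

By (20) and continuity, the equations $U_q(b_q)=E$ have solutions between $c|E|/m$ and $C|E|/m$. These satisfy the hypotheses of Lemma 4. Inequality (18) then gives

$$cJ^2E^2/m\le\ln F(E)\le CJ^2E^2/m .$$

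If $J^2E^2/m<C_1\ln m$, the lower bound in (6) follows from $F\ge1/2$. $\square$

*Proof of Theorem 2.* In case (a), equation (20) gives $b_q=(1+o(1))|E|/s_q^2$, and $\eta$ may be taken arbitrarily small. Lemma 4 and (21) yield

$$\ln D_q(E)=\ln N-(1+o(1))\,E^2/(2s_q^2).$$

For $q=1$, this is the first relation in (8).

For the second relation, pass to a subsequence on which $J$ converges. If the limit is positive, subtract the formulas for $q=1$ and $q=2$, using

$$\frac1{s_2^2}-\frac1{s_1^2}=\frac1{s_1^2}\,\frac{\Gamma^2}{\Gamma^2+2\sigma_0^2}\ge\frac{cJ^2}m .$$

If $J\to0$, both $b_q$ equal $(1+o(1))|E|/\sigma_0^2$. Equations (18) and (20) then give $\ln F=(1+o(1))\Gamma^2E^2/(4\sigma_0^4)$, which is again (8).

In case (b), condition (2) implies $\sigma_0^2\ge cm$. Take $B=2/T$. By (14),

$$U_q(b)=\sum_\alpha\epsilon_\alpha f_\alpha+O(J^2m+\sqrt{m\ln m}).$$

In view of (19), the equations $U_q(b_q)=E$ have solutions tending to $1/T$. The logarithm of each summand in (7) has a bounded derivative in $b$ near $1/T$. Thus $\Lambda(b_q)/\Lambda(1/T)\to1$, and (18) with arbitrarily small $\eta$ completes the proof. $\square$

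## 6. Enhancement down to the ground state

It remains to prove (6) for $E_{\min}\le E\le-e_0m$. Here the interaction may be strong and the temperature arbitrarily low, so Lemma 4 need not apply. Since $|E|\le\|H\|\le Cm$, it suffices to show that

$$D(E)\le Cm\,e^{-cJ^2m}\,\mathcal N(E).\tag{22}$$

We may assume that $J^2m\ge\ln m$, since otherwise (6) follows from $F\ge1/2$. Let $\mathcal N_0(y)$ count the basis states with $E_i\le y$. Put $\delta=aJ^2m$, where the constant $0<a\le e_0/4$ is chosen below.

First, basis states well above $E$ contribute little. If $E_i>E+\delta$ and $k\sim i$, Lemma 3 with a small constant $\tau$ gives

$$x_k(E+L)\le e^{\tau(E+L)}z_k(\tau)\le C\exp(-\tau\delta+C\tau^2J^2m)\le Ce^{-cJ^2m}.$$

It follows from (4) that

$$D(E)\le\mathcal N_0(E+\delta)+Ce^{-cJ^2m}\mathcal N(E).\tag{23}$$

Second, $\mathcal N_0$ grows at a definite rate. If $E_i\le y\le-e_0m/2$, then

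$$\frac1{K_1}\sum_{k:\,k\sim i}(E_k-E_i)=-\frac m{K_1}E_i\ge2e_0 .$$

Sum this over all $i$ with $E_i\le y$. Pairs lying within that set cancel, and the remaining pairs contribute at most $2[\mathcal N_0(y+2)-\mathcal N_0(y)]$. Thus $\mathcal N_0(y+2)\ge(1+e_0)\mathcal N_0(y)$. Since $E+2\delta\le-e_0m/2$, iteration gives

$$\mathcal N_0(E+\delta)\le Ce^{-c\delta}\,\mathcal N_0(E+2\delta).\tag{24}$$

Third, the interaction pushes many levels below $E$. We show this with a small unitary rotation, as in [11], applied here to a whole family of basis states. The operator $X$ is anti-Hermitian, so the vectors $u_i=e^{-tX}|i\rangle$ are orthonormal. Lemma 2 with $\varphi(\Delta)=\Delta$ gives

$$\langle i|[X,H]|i\rangle=-2\sum_jV_{ij}^2(E_j-E_i)=\nu(1-\nu)J^2E_i+O(J^2).$$

By Taylor's formula and Lemma 1(a), for $E_i\le-e_0m/2$ and $0\le t\le1$,

$$\langle u_i|H|u_i\rangle\le E_i+C-c\,tJ^2m+Ct^2J^2m .$$

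Fix $t$ so that the right side is at most $E_i+C-a_1J^2m$ with $a_1>0$, and choose $a\le a_1/3$. Every $u_i$ with $E_i\le E+2\delta$ then has mean energy at most $E-1$. Since $\|H\|\le Cm$, this forces $\|P_Eu_i\|^2\ge1/(Cm)$. Summing over these orthonormal vectors, we find

$$\mathcal N_0(E+2\delta)\le Cm\,\mathcal N(E).\tag{25}$$

Equations (23)–(25) give (22). This completes the proof of Theorem 1. $\square$

## 7. Degenerate orbitals

For $H_0=0$, the ensemble is invariant under orthogonal rotations of the orbitals. That such invariance forces delocalization is known for the Sachdev–Ye–Kitaev model ([9] and Remark 1.12 of [8]). We derive the version needed here.

Let $h(m,n)$ be the maximum of $\mathbb E\langle S|\psi\rangle^4$ over real unit $n$-particle vectors $\psi$, where $S$ is a Slater determinant of Haar-random real orbitals. Its first orbital $u$ is uniform on the sphere. Given $u$, the overlap equals that of $a(u)\psi$ with a random determinant in $u^\perp$, where $a(u)=\sum u_\alpha a_\alpha$.

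The one-body density matrix $\gamma$ of $\psi$ satisfies $0\le\gamma\le1$ and ${\rm Tr}\,\gamma=n$. Hence

$$\mathbb E\|a(u)\psi\|^4=\frac{n^2+2\,{\rm Tr}\,\gamma^2}{m(m+2)}\le\frac{n(n+2)}{m(m+2)}.$$

Thus $h(m,n)\le\frac{n(n+2)}{m(m+2)}h(m-1,n-1)$, and iteration gives

$$h(m,n)\le\frac{(n+1)(n+2)}{2N^2}\le\frac{m^2}{N^2}.$$

Fix $V$ and an ordered real eigenbasis, and rotate both at random. Let $y_i^{(k)}=\sum_{l\le k}|C_i^{(l)}|^2$. The Cauchy–Schwarz inequality gives $\mathbb E\sum_i(y_i^{(k)})^2\le m^2k^2/N$. By Markov's inequality, with probability at least $1-2/m$,

$$\sum_i(y_i^{(k)})^2\le m^4k^2/N\qquad\text{for all }k=\min(2^l,N),\quad0\le l\le m .$$

By monotonicity in $k$, we have $\sum_ix_i(E)^2\le4m^4\mathcal N(E)^2/N$ for every $E$. Equation (4) now gives

$$D(E)\le4m^4\,\mathcal N(E)\,\mathcal N(E+L)/N .$$

Together with $\Sigma\ge\mathcal N/2$ and (5), this proves Theorem 3. $\square$

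The shift by $L$ matters only at a small fraction of energies. The integral of $\ln[\mathcal N(E+L)/\mathcal N(E)]$ over $E\ge E_{\min}$ is at most $L\ln N$. The ratio therefore exceeds $m$ only on a set of measure $O(m/\ln m)$, whereas $|E_{\min}|\ge cm$.

## 8. Conclusions

At finite filling, fixed $J$ and nonzero energy density, the correlations discovered in [1] supply all but an exponentially small part of the transition strength among the levels considered. No correction of the diagonal sum by a constant or by a power of $n$ can then be valid. The enhancement is at most $2N/\mathcal N(E)$, and for degenerate orbitals this limit is reached at most energies up to a power of $m$.

For weak interaction near the band centre, (8) reads $\ln F\simeq\Gamma^2/4T^2$ with $T=\sigma_0^2/|E|$. The relevant parameter is thus the ratio of the r.m.s. spreading width to the temperature. There is no conflict with the numerical data of [1], which concern a few particles and levels about one standard deviation from the band centre. Our statements also refer to the sum $S_d$ itself. Its replacement in [1] by a symmetric spread $\delta$-function is a further approximation.

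Several questions remain open. We have not determined factors polynomial in $m$, or the shape of the strength distribution on scales finer than $L$. For non-degenerate orbitals at fixed $J$ and fixed energy density, we have proved that $\ln F$ is of order $n$, but we have not found the coefficient.

## References

1. V. V. Flambaum, G. F. Gribakin and F. M. Izrailev, Phys. Rev. E **53**, 5729 (1996); arXiv:cond-mat/9607067.
2. V. V. Flambaum and O. K. Vorov, Phys. Rev. Lett. **70**, 4051 (1993).
3. V. V. Flambaum, A. A. Gribakina, G. F. Gribakin and M. G. Kozlov, Phys. Rev. A **50**, 267 (1994).
4. F. M. Izrailev, *Quantum chaos and thermalization for interacting particles*, arXiv:cond-mat/9911297.
5. V. K. B. Kota and R. Sahu, Phys. Rev. E **62**, 3568 (2000); see also arXiv:nlin/0006003.
6. J. B. French, V. K. B. Kota, A. Pandey and S. Tomsovic, Ann. Phys. (N.Y.) **181**, 235 (1988).
7. V. K. B. Kota, N. D. Chavda and R. Sahu, arXiv:nlin/0508023.
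8. L. Benigni and G. Cipolloni, *Local law and delocalization for the Sachdev–Ye–Kitaev model*, arXiv:2608.03771.
9. Y. He, *On eigenvectors of the SYK model*, arXiv:2609.35024.
10. Y. Cai, Y. Zhan and A. Zlokapa, *Fast mixing of the SYK model at high temperatures*, arXiv:2610.05953.
11. M. B. Hastings and R. O'Donnell, *Optimizing strongly interacting fermionic Hamiltonians*, Proc. STOC 2022; arXiv:2110.10701.
12. U. Haagerup and S. Thorbjørnsen, Doc. Math. **4**, 341 (1999).
13. J. N. Darroch, Ann. Math. Statist. **35**, 1317 (1964).
14. C. McDiarmid, *On the method of bounded differences*, in *Surveys in Combinatorics* (Cambridge University Press, 1989), p. 148.
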